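# Recovery of a Convex Function from the Distribution of its Signed Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood and Zhang estimate the Lipschitz constant of a function from the upper end of the distribution of its chord slopes. In this paper we ask what the whole distribution reveals. We show that a continuous convex function on $[0,1]$ is determined, among such functions and up to an additive constant, by the distribution of its signed slopes. The ends of the chord may be sampled uniformly from the whole square or from any one known strip about its diagonal. For convex functions with mean zero and Lipschitz constant at most $M$, a uniform error $\epsilon$ in the distribution function changes the indefinite integral by at most $5M\epsilon$, whatever the width of the strip. Among monotone convex functions, absolute slopes suffice up to reflection.

**Key words:** Slope distribution, convex function, Lipschitz constant, inverse problem, comparison principle

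## 1. Introduction

A black box function $g$ can be probed by evaluating it at two random points and recording the slope of the chord between them. Wood and Zhang [14] called the distribution of the absolute value of this slope the *slope distribution* of $g$. They used its upper tail to estimate the Lipschitz constant, an estimation problem whose sample complexity has since been studied in [4]. Their procedure discards the positions of the points. How much of the function survives in the slopes alone?

We know of no earlier treatment of this question. Related problems, in which an object is sought from random pairs of its points, are of two kinds. In the first each pair contributes a vector, and in the second a single number.

For vector data there are strong uniqueness theorems. The distribution of the difference of two independent uniform points determines a convex body up to translation and point reflection. This was proved in the plane by Averkov and Bianchi [2] and in three dimensions by Liu *et al.* [5]. Acharya *et al.* [1] and Shafieasl and Phillips [12] studied the recovery of finite sequences from their unordered increments, given separately for every lag.

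For scalar data convexity is not usually enough. Mallows and Clark [6] answered a question of Blaschke by constructing non-congruent convex polygons with the same distribution of chord lengths. Mémoli and Needham [9] showed that distances between boundary points also fail to distinguish such curves. Positive results, such as those of Waksman [13] and O'Hara [10], concern generic polygons.

A slope is a single number, in which lag and increment are confounded. Nevertheless we show that two continuous convex functions with the same distribution of *signed* slopes differ by a constant. No smoothness or genericity is required. For increasing functions this distribution is exactly that of Wood and Zhang. For convex functions with a known Lipschitz bound the recovery is stable: $n$ slopes give the indefinite integral of the centred function to within order $n^{-1/2}$, and this order is best possible.

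The idea of the proof is as follows. Suppose that the integral of $f-g$ has an interior maximum at $z$. We join the left part of $f$ to the right part of $g$ at $z$, obtaining a third convex function. For a suitable $t$, the probability of a slope at most $t$ increases as we pass from $g$ to the joined function, and again as we pass on to $f$. Two familiar devices are used. Touching a difference by a barrier is the standard route to maximum principles, including those for nonlocal equations [3]. A tangent inequality followed by partial integration is the standard route to the Hardy–Littlewood–Pólya majorisation inequality [7]. Our contribution is to find this structure in the slope distribution.

Section 2 describes the recovery procedure, and Section 3 gives examples which mark its limits. In Section 4 we prove the uniqueness and stability theorems. Section 5 lists the questions which remain.

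## 2. The Method

By a change of scale we take the domain to be $[0,1]$. Let $K$ be the set of continuous convex functions on $[0,1]$, and let $K(M)$, for $M>0$, consist of those with Lipschitz constant at most $M$. A function is *centred* if its integral is zero. We write $\|\cdot\|$ for the supremum norm and $g'_-$, $g'_+$ for one-sided derivatives.

Fix $0<\delta\le1$. Following the sampling scheme of [14], let $(X,Y)$ be uniform on

$$T=\{(x,y):0\le x<y\le1,\ y-x\le\delta\}.$$

The area of $T$ is $A=\delta-\delta^2/2\le\min\{\delta,1/2\}$. The case $\delta=1$ corresponds to two independent uniform points. Put

$$S_g(t)=P\left(\frac{g(Y)-g(X)}{Y-X}\le t\right),\qquad F_g(t)=P\left(\frac{|g(Y)-g(X)|}{Y-X}\le t\right).$$

Thus $F_g$ is the slope distribution of [14]. We call $S_g$ the *signed slope distribution*. Both are sampled using the same function evaluations. Whenever two functions are compared, the same $\delta$ is used for each.

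For a first illustration take $g(x)=x^2$ and $\delta=1$. The slope is $X+Y$, which has the symmetric triangular distribution on $[0,2]$. Our results show that the functions $x^2+c$ are the only members of $K$ with this distribution.

For a second, let $Q$ be the quantile function of a distribution with finite mean, and let $g(x)=\int_0^xQ$. Then $g\in K$, and its slope is the average of $Q$ over $[X,Y]$. Uniqueness here says that a distribution with finite mean is determined by the distribution of its randomly trimmed mean.

The following procedure estimates a centred $g\in K(M)$, given $M$ and an error probability $0<\rho<1$.

**Step 1: Sample the slopes.** *Draw $n$ independent pairs uniformly from $T$. Keep only their signed slopes.*

**Step 2: Form the empirical distribution.** *Let $S_n$ be the empirical distribution function of these slopes, and put $\epsilon_n=\sqrt{\ln(2/\rho)/(2n)}$.*

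**Step 3: Fit a convex function.** *Find a centred $\hat g\in K(M)$ with $\|S_{\hat g}-S_n\|\le\epsilon_n$.*

**Output:** *The function $\hat g$.*

Proposition 5 bounds the error. We make no claim about the computational cost of Step 3.

## 3. Examples

How much can be expected of such a procedure? The first two examples concern the hypotheses, and the last two the accuracy.

**Example 1: the signs.** Let $\delta<1/2$ and $g(x)=|x-\theta|$, where $\delta\le\theta\le1-\delta$. The pairs in $T$ which straddle $\theta$ are merely translated when $\theta$ changes, and all other pairs have absolute slope 1. These convex functions therefore all have the same $F_g$.

**Example 2: convexity.** If $g$ is convex then the concave function $-g(1-x)$ has the same signed slope distribution. There are less trivial ambiguities. For $\delta<1/2$, add to the function $x$ a small smooth bump supported in $(\delta,1-\delta)$. Sliding the bump within this interval gives a continuum of smooth increasing functions with the same $S_g$.

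For absolute slopes there are examples valid for every $\delta$. Take non-zero smooth functions $g_1$ and $g_2$ with disjoint supports in $(0,1/2)$, respectively even and odd about $1/4$. The functions $g_1+g_2$ and $g_1-g_2$ are mirror images on $[0,1/2]$. They have the same absolute value everywhere and vanish on $[1/2,1]$, so their absolute slopes agree on every pair with $y\ge1/2$. Hence they have the same slope distribution. They are not related by constants, change of sign or the reflection $x\mapsto1-x$.

**Example 3: the rate.** For $1/3\le\theta\le2/3$ consider the centred function

$$g_\theta(x)=M\max\{x-\theta,0\}-M(1-\theta)^2/2.$$

Its slope divided by $M$ has atoms at 0 and 1. A pair straddling $\theta$ can be written as $(\theta-(1-\tau)r,\ \theta+\tau r)$, with Jacobian $r$. The rest of the distribution therefore has density

$$\frac1{2A}\min\left\{\frac{\theta}{1-\tau},\ \frac{1-\theta}{\tau},\ \delta\right\}^2,\qquad0<\tau<1.$$

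For fixed $\delta$, the two masses and the density are bounded away from zero and are Lipschitz in $\theta$, uniformly in $\tau$. Changing $\theta$ by $d>0$ thus changes the distribution by $O(d)$ in total variation and $O(d^2)$ in chi-squared divergence. However, $\int_0^{1/3}g_\theta$ changes by at least $Md/9$.

It follows that no bound for the indefinite integral can be better than linear in $\|S_f-S_g\|$. Also, if $d$ is a sufficiently small multiple of $n^{-1/2}$, the two laws of a sample of $n$ slopes are within $1/2$ in total variation. No estimator of the indefinite integral can therefore have worst case error of smaller order than $n^{-1/2}$.

**Example 4: the uniform norm.** Move the domain to $[-1/2,1/2]$ and fix $\delta$ and $1<a<2$. Let $\phi\ne0$ be smooth and supported in $[-1,1]$, with integral zero and $|\phi''|\le a(a-1)$. For $0<r<1/4$ put

$$g(x)=|x|^a,\qquad f(x)=g(x)+r^a\phi(x/r).$$

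These functions are convex, have the same integral and Lipschitz constant, and satisfy $\|f-g\|=r^a\|\phi\|$. We claim that $\|S_f-S_g\|=O(r^2)$.

Fix $t$, and call a pair *bad* if exactly one of its two slopes is at most $t$. A bad pair has a member $x\in[-r,r]$. Those whose other member $y$ lies in $[-2r,2r]$ have area $O(r^2)$. For fixed $x$ and $y\ge2r$, the slope $s(y)$ of $g$ satisfies

$$s'(y)=\int_0^1\tau\,g''(x+\tau(y-x))\,d\tau\ge\tfrac12a(a-1)y^{a-2},$$

and it differs from the slope of $f$ by at most $2\|\phi\|r^a/y$. If $2r\le y_1<y_2$ both give bad pairs with $x$, then

$$\tfrac a2\,(y_2^{a-1}-y_1^{a-1})\le4\|\phi\|r^a/y_1.$$

Hence $y_2/y_1=1+O((r/y_1)^a)$, and so $y_2-y_1=O(r)$. The same holds for $y\le-2r$. All these bounds are uniform in $t$, which proves the claim.

We may centre and rescale both functions, and $a$ may be arbitrarily close to 1. Thus a bound $\|f-g\|\le C\|S_f-S_g\|^b$ for centred members of $K(M)$ is impossible when $b>1/2$.

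## 4. The Comparison Principle

Our main theorem says that stochastic order between signed slopes forces an order between indefinite integrals. Uniqueness follows by applying this in both directions.

**THEOREM 1.** *Let $0<\delta\le1$ and let $f,g\in K$ be centred. If $S_f(t)\le S_g(t)$ for all $t$, then*

$$\int_0^xf\le\int_0^xg\qquad\text{for all }x\in[0,1].$$

*In particular, two members of $K$ with the same signed slope distribution differ by a constant.*

For Lipschitz functions there is a quantitative form, with constants independent of $\delta$.

**THEOREM 2.** *Let $0<\delta\le1$, let $f,g\in K(M)$ be centred, and let $\epsilon,\eta\ge0$. If $S_f(t)\le S_g(t+\eta)+\epsilon$ for all $t$, then*

$$\int_0^x(f-g)\le\tfrac12\eta\,x(1-x)+5M\epsilon\qquad\text{for all }x\in[0,1].\tag{1}$$

*In particular,*

$$\max_x\left|\int_0^x(f-g)\right|\le5M\|S_f-S_g\|,\qquad\|f-g\|\le M\sqrt{40\,\|S_f-S_g\|}.\tag{2}$$

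Examples 3 and 4 show that the exponents 1 and $1/2$ in (2) cannot be increased. The term in $\eta$ is attained when $g-f=\eta(x-1/2)$.

Both proofs use the following construction. Let $w(x)=\int_0^x(f-g)$, so that $w$ is $C^1$ and $w(0)=w(1)=0$. Given a bounded measurable function $\kappa\ge0$, let $q$ solve $-q''=\kappa$ with $q(0)=q(1)=0$. The Green function of this problem lies between 0 and $1/4$, so

$$0\le q\le\tfrac14\int_0^1\kappa.\tag{3}$$

Suppose that $w-q$ has a positive maximum $\mu$, attained at $z$. Then $0<z<1$ and $w'(z)=q'(z)$. Define

$$D(x)=\int_x^z\{(f-g)(y)-(f-g)(z)\}\,dy.\tag{4}$$

Since $D(x)=w(z)-w(x)-w'(z)(z-x)$, Taylor's formula for $q$ gives

$$D(x)=\{\mu-(w-q)(x)\}+\int_z^x(x-y)\kappa(y)\,dy.\tag{5}$$

Both terms on the right are non-negative, on either side of $z$. In particular $D(0)\ge\mu$ and $D(1)\ge\mu$. The next lemma turns positivity of $D$ into a gap between the two distributions.

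**LEMMA 3.** *Let $f,g\in K$ and $0<z<1$, and define $D$ by (4). Suppose that $D(x)\ge\gamma(x-z)^2/2$ on $[0,1]$ for some $\gamma>0$. Then there are $t\in\mathbf R$ and $0\le u<z<v\le1$ such that*

*(a) $u=0$, or $v=1$, or $v-u=\delta$;*

*(b) $S_f(t)>S_g(t)$;*

*(c) the numbers $\alpha=g'_-(v)-t$ and $\beta=t-f'_+(u)$ lie in $(0,\infty]$, and*

$$A\{S_f(t)-S_g(t)\}\ge\frac{D(u)}\alpha+\frac{D(v)}\beta.$$

*Proof.* Adding a constant to $f$ changes neither $D$ nor $S_f$, so assume that $f(z)=g(z)$. As $x\uparrow z$,

$$D(x)=\tfrac12\{g'_-(z)-f'_-(z)\}(x-z)^2+o((x-z)^2).$$

Hence $f'_-(z)<g'_-(z)\le g'_+(z)$, and we may fix $t$ with

$$f'_-(z)<t<g'_+(z).$$

Let $k$ equal $f$ on $[0,z]$ and $g$ on $[z,1]$. Write $f_t(x)=f(x)-tx$, and similarly for $g_t$ and $k_t$. Then $k_t$ is continuous, strictly decreasing on $[0,z]$ and strictly increasing on $[z,1]$. Its horizontal chords form a continuously growing family of intervals about $z$. Let $[u,v]$ be the largest of these having length at most $\delta$. Then (a) holds, and $\alpha$ and $\beta$ are positive by convexity.

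We first compare $k$ with $g$. For $\ell\ge\min g_t$ put

$$R(\ell)=\max\{y\in[0,1]:g_t(y)\le\ell\},\qquad\psi_x(\ell)=\min\{R(\ell)-x,\ \delta\}.$$

Since $g_t$ is convex, $R$ is concave and non-decreasing, and hence so is each $\psi_x$. On $[g_t(z),g_t(1)]$ the function $R$ is the inverse of the restriction of $g_t$ to $[z,1]$. At higher levels it equals 1.

The slope of $g$ between $x$ and $y>x$ is at most $t$ precisely when $g_t(y)\le g_t(x)$. Sublevel sets of $g_t$ are intervals, so these $y$ form the interval $(x,R(g_t(x))]$. For $k$ and $x<z$ the corresponding interval is $(x,R(f_t(x))]$. For $x\ge z$ there are no such $y$ for either function. Therefore

$$AS_g(t)=\int_0^z\psi_x(g_t(x))\,dx,\qquad AS_k(t)=\int_0^z\psi_x(f_t(x))\,dx.$$

For $x<z$ let $\lambda(x)$ be the right derivative of $\psi_x$ at $f_t(x)$. This point is interior to the domain of $\psi_x$, because $f_t(x)>g_t(z)$. Concavity gives

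$$\psi_x(f_t(x))-\psi_x(g_t(x))\ge\lambda(x)\{f(x)-g(x)\}.$$

If $0\le x<u$, then (a) gives $v=1$ or $v-u=\delta$. In either case $\psi_x$ is constant above the level $g_t(v)=f_t(u)$, so $\lambda(x)=0$. If $u<x<z$, then $y=R(f_t(x))$ lies in $(z,v)$ and $y-x<\delta$, so

$$\lambda(x)=\frac1{g'_+(y)-t}.$$

As $x$ increases, $y$ decreases. Thus $\lambda$ is positive and non-decreasing on $(u,z)$. It is bounded by $1/(g'_+(z)-t)$, and $\lambda(u+)=1/\alpha$. Since $f-g=-D'$ and $D(z)=0$, partial integration yields

$$A\{S_k(t)-S_g(t)\}\ge\int_u^z\lambda\,(f-g)=\frac{D(u)}\alpha+\int_{(u,z)}D\,d\lambda.\tag{6}$$

Both terms on the right are non-negative. Their sum is positive, since $D>0$ on $[u,z)$ and $\lambda$ does not vanish on $(u,z)$.

We next compare $f$ with $k$. Apply the same argument to

$$f^*(x)=g(1-x),\qquad g^*(x)=f(1-x),\qquad z^*=1-z,\qquad t^*=-t.$$

The joined function is now $k(1-x)$, the function (4) is $D(1-x)$, and the chord is $[1-v,1-u]$. Reflection changes the sign of every slope, so (6) gives

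$$A\{S_f(t-)-S_k(t-)\}\ge D(v)/\beta.\tag{7}$$

The function $k_t$ takes each value at most twice, so $S_k(t-)=S_k(t)$. Also $S_f(t)\ge S_f(t-)$. Adding (6) and (7) proves (b) and (c). ∎

*Proof of Theorem 1.* Suppose that $w$ is positive somewhere. Take $\kappa$ to be a constant $\gamma>0$, so small that $w-q$ is still positive somewhere. By (5) the hypothesis of Lemma 3 holds. Part (b) then contradicts $S_f\le S_g$. Hence $w\le0$.

If $S_f=S_g$ we may interchange the two functions to obtain $w=0$, and so $f=g$. The last assertion follows on centring the given functions. ∎

In this proof $z$ and $t$ do not depend on $\delta$. Theorem 1 therefore also holds for any mixture of the sampling schemes, and so for any sampling density which is a non-increasing function of $y-x$.

For Theorem 2 we use a barrier which bends most where $f$ does. This is what makes the constant independent of $\delta$.

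*Proof of Theorem 2.* Replace $g$ by $g-\eta(x-1/2)$. The new $g$ is centred, convex and Lipschitz, its slopes are at most $M$, and $S_f\le S_g+\epsilon$. To obtain (1) we must show that now $w\le5M\epsilon$.

Let $p=f'_+$ on $[0,1)$, and extend $p$ by $-M$ to the left and by $M$ to the right. Then $p$ is non-decreasing, and

$$\int_{\mathbf R}\{p(x+r)-p(x)\}\,dx=2Mr\qquad(r>0).\tag{8}$$

We claim that

$$g'_+(x)\le p(x+r)\qquad\text{whenever }0<x<1\text{ and }r>\delta+\epsilon.\tag{9}$$

This is clear if $x+r\ge1$. Otherwise suppose that $s=p(x+r)<g'_+(x)$. Every pair with $X\le x+r-\delta$ has $f$-slope at most $s$, while every pair with $X\ge x$ has $g$-slope greater than $s$. Hence

$$S_f(s)-S_g(s)\ge P(x\le X\le x+r-\delta)=\delta(r-\delta)/A>\epsilon.$$

This contradiction proves (9).

Suppose first that $\epsilon\ge\delta$. By (9), $-w''(x)\le p(x+r)-p(x)$ almost everywhere. Positivity of the Green function, with (3) and (8), gives $w\le Mr/2$. Letting $r\downarrow\delta+\epsilon$ we obtain $w\le M\epsilon$.

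Now suppose that $\epsilon<\delta$, so that (9) holds with $r=2\delta$. Choose $\sigma>2\epsilon/\delta$ and $\gamma>0$, and put

$$\kappa(x)=\sigma\{p(x+3\delta)-p(x-\delta)\}+\gamma.$$

By (3) and (8), $q\le2M\delta\sigma+\gamma$. We show that $\mu=\max(w-q)$ is at most $M\epsilon$. We may assume that $\mu>0$. By (5) Lemma 3 applies, and gives

$$\frac{D(u)}\alpha+\frac{D(v)}\beta\le A\epsilon,\qquad\alpha+\beta=g'_-(v)-f'_+(u)\le2M.\tag{10}$$

Suppose that $v-u=\delta$. For $y\in[u,v]$ we have $p(y-\delta)\le f'_+(u)$. Also

$$p(y+3\delta)\ge p(v+2\delta)\ge g'_-(v),$$

by (9) if $v<1$, and by the definition of $p$ if $v=1$. Thus $\kappa\ge\sigma(\alpha+\beta)$ on $[u,v]$. From (5) and the Cauchy–Schwarz inequality,

$$\frac{D(u)}\alpha+\frac{D(v)}\beta\ge\frac\sigma2(\alpha+\beta)\left\{\frac{(z-u)^2}\alpha+\frac{(v-z)^2}\beta\right\}\ge\frac{\sigma\delta^2}2>\delta\epsilon\ge A\epsilon,$$

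contrary to (10).

It follows that $u=0$ or $v=1$, so one of $D(u)$ and $D(v)$ is at least $\mu$. Now (10) gives $\mu\le2MA\epsilon\le M\epsilon$. Therefore

$$w\le M\epsilon+2M\delta\sigma+\gamma.$$

Letting $\sigma\downarrow2\epsilon/\delta$ and $\gamma\downarrow0$ proves (1).

The first bound in (2) follows by taking $\eta=0$ and applying (1) in both directions. For the second, let $H=\|f-g\|$. The function $f-g$ has Lipschitz constant at most $2M$ and, being centred, has a zero. Between a point where $|f-g|=H$ and the nearest zero, its integral has absolute value at least $H^2/(4M)$. Hence

$$H^2/(4M)\le2\|w\|\le10M\|S_f-S_g\|,$$

as required. ∎

Two consequences follow. The first returns to the absolute slopes of [14], and the second justifies the procedure of Section 2.

**PROPOSITION 4.** *Let $0<\delta\le1$ and let $f,g\in K$ satisfy $F_f=F_g$. If both are monotone, then $f(x)-g(x)$ or $f(x)-g(1-x)$ is constant. If both are symmetric about $1/2$, then $f-g$ is constant.*

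*Proof.* The reflection $x\mapsto1-x$ preserves convexity and the distribution of absolute slopes. In the first case we may therefore take both functions to be non-decreasing, and then $S_f=F_f=F_g=S_g$. In the second case the signed slopes are symmetrically distributed about zero, so again $S_f=S_g$. Theorem 1 applies in both cases. ∎

**PROPOSITION 5.** *Let $0<\delta\le1$ and let $g\in K(M)$ be centred. With probability at least $1-\rho$, Step 3 has a solution, and every solution satisfies*

$$\max_x\left|\int_0^x(\hat g-g)\right|\le10M\epsilon_n,\qquad\|\hat g-g\|\le9M\sqrt{\epsilon_n}.$$

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality, with Massart's constant [8], states that $P(\|S_n-S_g\|>\epsilon)\le2e^{-2n\epsilon^2}$ for every $\epsilon>0$. Thus $\|S_n-S_g\|\le\epsilon_n$ with probability at least $1-\rho$. On this event $g$ itself solves Step 3, and every solution has $\|S_{\hat g}-S_g\|\le2\epsilon_n$. Now apply (2). ∎

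By Example 3 the order $n^{-1/2}$ of the first bound is best possible. We do not claim this for the order $n^{-1/4}$ of the second, since Example 4 restricts only bounds expressed through $\|S_f-S_g\|$.

## 5. Summary and Future Directions

The distribution of slopes has usually been reduced to one number: its upper end in Lipschitz estimation [14], or its median in robust regression [11]. We have shown that, among continuous convex functions on an interval, the signed distribution determines the whole function up to a constant. Given a Lipschitz bound it does so stably, with optimal exponents and with constants independent of the sampling strip.

Three questions are left open. Firstly, do absolute slopes determine a general convex function, up to a constant and reflection, when $\delta\ge1/2$? Example 1 settles this negatively only for narrower strips. Secondly, what is the best possible rate for estimating the function itself in the uniform norm? Thirdly, can the comparison principle be made the basis of an efficient algorithm for Step 3?
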